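# The Six Convergence Rates of a Class of Convex Semialgebraic Semi-infinite Programming Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We study minimax semi-infinite programs on a finite union of compact intervals, in which the unknown is a vector of polynomials of degree less than $L$. The constraint function is assumed to be continuous, semialgebraic, and convex and coercive in the unknown. We prove that the gap between the optimal value and its limit is $L^{-\Theta(1)}$, $\exp(-\Theta(L))$, $\exp(-\Theta(L^{3/2}))$, $\exp(-\Theta(L^2))$ or $\exp(-\exp\Theta(L))$, or else vanishes for large $L$. No other behaviour is possible, even along a subsequence. The case that occurs is characterized by conditions on the level sets of the pointwise subproblems. Examples with affine constraints and at most two unknown polynomials realize all six cases.

**Keywords** Semi-infinite programming · Convergence rate · Filter length · Semialgebraic geometry

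**Mathematics Subject Classification** 90C34 · 41A25 · 41A29 · 14P10

## 1 Introduction

Minimax designs of filters and broadband beamformers are semi-infinite programming (SIP) problems [1,2], in which the number $L$ of basis functions must be chosen. Feng, Yiu and Nordholm [3] studied the performance limit of such designs. Feng, Chen, Chen and Yiu [4] showed, under nondegeneracy conditions, that the optimal values $y^{*L}$ tend to the largest value $y^*$ of a family of pointwise subproblems. One of their aims was to guide the choice of $L$. This also requires the rate at which $y^{*L}$ tends to $y^*$, which [4] does not treat.

For the approximation of a single algebraic function, the classical results of Bernstein lead one to expect a power law, geometric decay, or exact representation [5,6]. Less is known for systems of inequalities. Bliman [7] proved that strictly feasible parameter-dependent matrix inequalities have polynomial solutions. Jiang and Luli [8,9] studied $C^m$ solvability of univariate linear inequalities with semialgebraic coefficients. These are existence results. Henrion and Safey El Din [10] obtained rates for a different univariate scheme, the moment-SOS hierarchy.

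This paper determines all possible rates for the polynomial basis and continuous, semialgebraic, convex and coercive data. Each such problem belongs to exactly one row of the following table, and each row occurs.

| Case | Gap $y^{*L}-y^*$ | Least $L$ with gap at most $\epsilon$ |
|---|---|---|
| 1 | $L^{-\Theta(1)}$ | $\epsilon^{-\Theta(1)}$ |
| 2 | $\exp(-\Theta(L))$ | $\Theta(\log(1/\epsilon))$ |
| 3 | $\exp(-\Theta(L^{3/2}))$ | $\Theta(\log^{2/3}(1/\epsilon))$ |
| 4 | $\exp(-\Theta(L^2))$ | $\Theta(\log^{1/2}(1/\epsilon))$ |
| 5 | $\exp(-\exp\Theta(L))$ | $\Theta(\log\log(1/\epsilon))$ |
| 6 | $0$ for large $L$ | $O(1)$ |

No constraint qualification, smoothness or uniqueness is assumed. To our knowledge, both the existence of Cases 3–5 and the completeness of the list are new.

The main step turns an unusually good sequence of solutions into an algebraic structure, from which much better solutions can be built. Two ideas are borrowed. Working across geometric scales, and averaging logarithms of polynomials against $dt/t$, come from Newman's approximation of $|t|$ [11]. Comparing orderings of a function field through a common valuation is standard in real algebraic geometry [12,13].

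Section 2 states the problem. Section 3 proves the classification, Section 4 gives the examples, and Section 5 concludes.

## 2 Problem Formulation

We consider the problem of [4] with the power basis:

$$P(L)\qquad \min_{y,H}\ y\quad\text{s.t.}\quad g_i(t,H(t))\le y\quad \forall t\in\Omega,\ i=1,\dots,m_0,$$

where $H\in\mathbb R[t]^N$ has degree less than $L$. Its optimal value is $y^{*L}$. Put $g=\max_i g_i$. The following assumption is in force throughout.

**Assumption 1** *The set $\Omega\subset\mathbb R$ is a finite union of compact intervals of positive length. The function $g(t,h)$ is continuous and semialgebraic on $\Omega\times\mathbb R^N$, is convex in $h$, and tends to $+\infty$ as $|h|\to\infty$, uniformly in $t$.*

After rescaling $t$, we assume $\operatorname{diam}\Omega\le1/2$. The pointwise subproblems give

$$y_t^*=\min_h g(t,h),\qquad y^*=\max_{t\in\Omega}y_t^*,\qquad K=\{(t,h)\in\Omega\times\mathbb R^N: g(t,h)\le y^*\}.$$

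The set $K$ is compact, and its fibres $K_t$ are nonempty and convex. We measure the gap by

$$\Lambda_L=-\log(y^{*L}-y^*)\in(-\infty,+\infty].$$

The letters $c,C,A$ denote positive constants that may change between occurrences. The closed ball with centre $v$ and radius $r$ is $\mathbb B(v,r)$. We use semialgebraic choice, Puiseux expansions, and the following two facts [12].

- *Łojasiewicz's inequality.* A continuous semialgebraic function $f$ on a compact semialgebraic set is Hölder continuous. If it has a zero, then $\operatorname{dist}(\cdot,f^{-1}(0))\le C|f|^c$.
- *Tarski's principle.* If a finite system of real polynomial equations and inequalities is solvable in an ordered field extending $\mathbb R$, then it is solvable in $\mathbb R$.

## 3 Convergence Rate Analysis

### 3.1 Limit Value and Local Conditions

**Theorem 3.1** *The sequence $y^{*L}$ is nonincreasing, and $0\le y^{*L}-y^*\le CL^{-c}$.*

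*Proof* Only the upper bound needs an argument. Translate $\Omega$ into $[0,1]$ and put $d=L-1$. Let $t_k\in\Omega$ be nearest to $k/d$, and choose $h_k\in K_{t_k}$. Put $b_k(t)=\binom dk t^k(1-t)^{d-k}$ and $H=\sum_k b_kh_k$. For $t\in\Omega$ we have $|t-t_k|\le2|t-k/d|$. Convexity and Hölder continuity give

$$g(t,H(t))\le y^*+C\sum_k b_k(t)|t-k/d|^c\le y^*+Cd^{-c/2}.\qquad\square$$

Very accurate solutions may be confined, almost exactly, to a moving affine subspace. To allow for this, we call any real polynomial $N\times n$ matrix $B$ a *reduction*, and associate with it the convex cones

$$\Gamma_t=\{\lambda v:\lambda\ge0,\ v\in\mathbb R^n,\ v_1=1,\ B(t)v\in K_t\}.$$

The *trivial reduction* is $B=(0\ \ I_N)$.

We define five conditions on $B$ at a point of $\Omega$, which we translate to $0$. "Small $t$" means $t\in\Omega$ and $0<|t|\le\rho$, for some $\rho>0$.

- $(S_0)$ There is a map $\sigma$, analytic near $0$, with $\sigma_1=1$ and $\sigma(t)\in\Gamma_t$ for all $t\in\Omega$ near $0$.
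- $(S_1)$ The cone $\Gamma_t$ has nonempty interior for small $t$.
- $(S_2)$ There are a polynomial matrix $E$ with $\det E\not\equiv0$, exponents $w_i\ge0$, and balls $\mathbb B^\pm$ of positive radius, such that $E(t)\operatorname{diag}(|t|^{w_i})\mathbb B^\pm\subset\Gamma_t$ for small $t$ with $\pm t>0$.
- $(S_3)$ There are $\lambda>1$, $A$, and polynomial vectors $p_\tau$ ($0<\tau<1$) with bounded degrees and coefficients, such that $\mathbb B(p_\tau(t),|t|^A)\subset\Gamma_t$ for small $t$ and $|t|^{\lambda^2}\le\tau\le|t|^{1/\lambda^2}$.
- $(S_4)$ There are $A$ and a polynomial vector $p$ with $\mathbb B(p(t),|t|^A)\subset\Gamma_t$ for small $t$.

These conditions will connect the following properties of $\Lambda_L$.

| $j$ | $(G_j)$: this quantity has upper limit $+\infty$ | $(R_j)$: for all large $L$ |
|---|---|---|
| 0 | $\Lambda_L/\log L$ | $\Lambda_L\ge cL$ |
| 1 | $\Lambda_L/L$ | $\Lambda_L\ge cL^{3/2}$ |
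| 2 | $\Lambda_L/L^{3/2}$ | $\Lambda_L\ge cL^2$ |
| 3 | $\Lambda_L/L^2$ | $\Lambda_L\ge e^{cL}$ |
| 4 | $(\log\Lambda_L)/L$ | $\Lambda_L=+\infty$ |

### 3.2 Construction of Accurate Solutions

For positive integers $m,S$, put

$$W_k(t)=2^{-mk^2}t^{2m(S-k)},\qquad Q=\sum_{k=0}^S W_k\ge t^{2mS}.$$

**Lemma 3.1** *Let $\psi(t)=c_\pm|t|^w$ for $\pm t>0$, where $w\ge0$ and $c_\pm\in\mathbb R$. For all large $m$ and all $S$, there is a polynomial $R$ of degree at most $3mS$, bounded by $2^{CmS}$ on $[-1,1]$, with*

$$|R(t)/Q(t)-\psi(t)|\le2^{-cm}|t|^w\qquad(2^{-S}\le|t|\le1).$$

*Proof* By the Bernstein–Walsh theorem, a function holomorphic near a finite union of compact real intervals is approximated there by polynomials at a geometric rate [14]. Hence there are polynomials $p$ of degree at most $d$ with $|p-\psi|\le C2^{-cd}$ on $1/2\le|x|\le2$. Their coefficients are at most $C^d$ in modulus. Thus, for some $C_1\ge1$,

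$$|p(x)-\psi(x)|/|x|^w\le2^{C_1d|a|}\qquad(|x|=2^a,\ |a|\ge1).$$

Take $d=\lfloor m/(4C_1)\rfloor$ and $R(t)=\sum_kW_k(t)2^{-kw}p(2^kt)$. Then

$$\frac{|R/Q-\psi|}{|t|^w}\le\sum_k\frac{W_k}{Q}\,\frac{|p(2^kt)-\psi(2^kt)|}{|2^kt|^w}.$$

Write $|t|=2^{-s}$. The weights $W_k$ are proportional to $2^{-m(k-s)^2}$, so $W_k/Q\le2^{-3m|k-s|/4}$ when $|k-s|\ge1$. Those terms contribute $O(2^{-m/2})$, and the others contribute $O(2^{-cd})$. The degree and size bounds follow from the formula for $R$. □

A *$(D,S)$-section* at $0$ is a polynomial vector $q$ of degree at most $D$, with $|q|\le1$ on $\Omega$, such that

$$\mathbb B(q(t),|t|^D)\subset\Gamma_t\qquad(t\in\Omega,\ 2^{-S}<|t|\le\rho).$$

We allow $S=\infty$. The property persists when the integer $D$ is increased.

**Lemma 3.2** *Under $(S_1)$, $(S_2)$ or $(S_3)$, there are $(D,S)$-sections for all integers $S\ge2$, with $\rho$ independent of $S$, and with $D=O(S^2)$, $O(S)$ or $O(\log S)$, respectively. Under $(S_4)$ there is a $(D,\infty)$-section.*

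*Proof* Since $|t|\le1/2$, a bound $|q|\le2^{O(D)}$ suffices: we can divide by it and enlarge $D$ by a constant factor. This already settles $(S_4)$.

Under $(S_1)$, choose a bounded semialgebraic map $\phi(t)\in\operatorname{int}\Gamma_t$. A ball of radius $3|t|^A$ about $\phi(t)$ lies in $\Gamma_t$ for small $t$. Truncating the Puiseux expansions, we may assume that each entry of $\phi$ is a finite sum of functions $\psi$ as in Lemma 3.1, and that the radius is $2|t|^A$. With $m=O(S)$, that lemma gives a polynomial vector $R$ with $|R/Q-\phi|\le|t|^A$ for $2^{-S}\le|t|\le\rho$. Then $\mathbb B(R,Q|t|^A)\subset\Gamma_t$, so $D=O(S^2)$.

Under $(S_2)$, let $c^\pm$ be the centres of the balls. Apply Lemma 3.1 to each $c_i^\pm|t|^{w_i}$ with one large fixed $m$, obtaining a vector $R$. Then $\operatorname{diag}(|t|^{-w_i})R/Q$ lies in the concentric ball of half the radius. Hence $\mathbb B(ER,Q|t|^A)\subset\Gamma_t$ for some $A$, so $D=O(S)$.

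Under $(S_3)$, put $\tau_i=\rho^{\lambda^i}$ with $\rho\le1/2$. Choose $J\ge1$ with $\tau_J\le2^{-S}$ and $J=O(\log S)$. Define

$$q=\sum_{i=0}^J\omega_ip_{\tau_i},\qquad \omega_i(t)=t^{2m(J-i)}\prod_{0\le k<i}\tau_k^{2m}.$$

Suppose $\tau_l\le|t|\le\tau_{l-1}$. The inclusion in $(S_3)$ applies to the terms with $|i-l|\le1$. Since $\omega_{i+1}/\omega_i=(\tau_i/|t|)^{2m}$, summing two geometric series gives

$$\sum_{|i-l|\ge2}\omega_i\le4|t|^{2m(1-1/\lambda)}\omega_l$$

for large $m$. Thus $\mathbb B(q,\frac12\omega_l|t|^A)\subset\Gamma_t$ for one large fixed $m$. As $\omega_l\ge t^{2mJ}$, we obtain $D=O(J)$. □

**Theorem 3.2** *Let $0\le j\le4$. If some reduction satisfies $(S_0)$ and $(S_j)$ at every point of $\Omega$, then $(R_j)$ holds.*

*Proof* (i) We first choose a cover. Around each $s\in\Omega$, take an open interval on which $(S_0)$ and, if $j\ge1$, Lemma 3.2 apply. Make it so short that the Taylor polynomials of $\sigma$ satisfy $|\sigma^{[d]}-\sigma|\le C|t-s|^{d/2}$ there for all degrees $d$. Take a finite subcover, with centres $s_l$ and maps $\sigma_l$. Delete from each interval small closed neighbourhoods of the other centres. This gives a relatively open cover $\{U_l\}$ of $\Omega$. Choose compact sets $V_l\subset U_l$ that still cover $\Omega$.

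Put $\Pi(t)=\prod_l(t-s_l)$. Then $|\Pi|\le|t-s_l|\le1/2$ on $\Omega$, and $|t-s_l|\le|\Pi|^c$ on $U_l$. Therefore

$$|\sigma_l^{[d]}-\sigma_l|\le C|\Pi|^{cd}\ \text{ on }U_l,\qquad|\sigma_l^{[d]}|\le C^d\ \text{ on }\Omega.\tag{1}$$

(ii) Next we construct polynomial cutoffs. Take a continuous function $\Omega\to[0,1]$ equal to $1$ on $V_l$ and $0$ off $U_l$. Approximate it closely by a polynomial that agrees with it at all centres, and compose with $3x^2-2x^3$. The result $r_l$ takes values in $[0,1]$ on $\Omega$. Off $U_l$ it satisfies $4r_l\le\min(1/2,C|\Pi|)\le|\Pi|^c$, and the same bound holds for $4(1-r_l)$ on $V_l$. Put

$$\theta_l=\sum_{i\ge m/2}\binom mi r_l^i(1-r_l)^{m-i},\qquad\chi_l=\theta_l\prod_{i<l}(1-\theta_i).$$

We have $\theta_l\le(4r_l)^{m/2}$ and $1-\theta_l\le(4(1-r_l))^{m/2}$. So the $\chi_l$ are nonnegative on $\Omega$, have degree $O(m)$, and satisfy

$$\chi_l\le|\Pi|^{cm}\ \text{ on }\Omega\setminus U_l,\qquad0\le1-\sum_l\chi_l\le|\Pi|^{cm}\ \text{ on }\Omega.\tag{2}$$

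(iii) Let $q_l$ be a $(D,S)$-section at $s_l$, with first entry $q_{l1}$. If $j=0$, let $q_l=0$ and let $D\ge1$ be arbitrary. Define

$$v=\sum_l\chi_l\left[(1-\Pi^{2D}q_{l1})\sigma_l^{[d]}+\Pi^{2D}q_l\right]+\Big(1-\sum_l\chi_l\Big)(1,0,\dots,0)^T.$$

Then $v_1\equiv1$. For $t\in\Omega$, put

$$v'=\sum_{l:\,t\in U_l}\chi_l\left[(1-\Pi^{2D}q_{l1})\sigma_l+\Pi^{2D}q_l\right],\qquad\chi=\sum_{l:\,t\in U_l}\chi_l.$$

Take $d$ to be a large constant multiple of $D$, and $m$ a large constant multiple of $d$. By (1) and (2),

$$\deg v=O(D),\qquad|v-v'|\le\tfrac12|\Pi|^{3D},\qquad0\le1-\chi\le|\Pi|^{3D}.$$

Hence $v$ is within $C\Pi^{2D}$ of a convex combination of the $\sigma_l(t)$ with $t\in U_l$. The convex function $g(t,\cdot)$ is Lipschitz on bounded sets, uniformly in $t$. So $H=Bv$ satisfies

$$g(t,H(t))\le y^*+C\,\Pi(t)^{2D}.\tag{3}$$

This proves $(R_0)$.

Let $j\ge1$. If $|t-s_l|>2^{-S}$ for all $l$, the sections give $\mathbb B(v',\frac12|\Pi|^{3D})\subset\Gamma_t$. Then $v\in\Gamma_t$, so $H(t)\in K_t$. At every other point, $|\Pi|\le2^{-S}$. By (3),

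$$y^{*L}-y^*\le C\,2^{-2DS}\qquad(L\ge CD).$$

For large $L$, Lemma 3.2 permits $D\asymp L$ together with $S\ge cL^{1/2}$, $S\ge cL$, $S\ge e^{cL}$ or $S=\infty$, for $j=1,2,3,4$ respectively. □

### 3.3 Structure of Accurate Solutions

We now assume $(G_j)$. Fix a sequence of triples $(L,\Lambda,H)$ with $L\to\infty$, where $H$ solves $P(L)$ and $\Lambda\le\Lambda_L$ is finite. Choose it so that the quantity in $(G_j)$, computed with $\Lambda$, tends to infinity. A quantity is *negligible* if it is $O(e^{-c\Lambda})$ for some $c>0$.

For a fixed polynomial $G(t,h)$, put $\tilde G(z)=G(z,H(z))$. This has degree $O(L)$ and is bounded on $\Omega$. By Łojasiewicz's inequality, the distance from $(t,H(t))$ to $K$ is negligible, uniformly on $\Omega$. At an endpoint of $\Omega$, all statements about the side outside $\Omega$ are to be omitted.

**Lemma 3.3** *Let $K'\subset K$ be compact and semialgebraic, and suppose that $\sup_{t\in\Omega}\operatorname{dist}((t,H(t)),K')$ is negligible. Then near each point of $\Omega$ there is an analytic map $h$ with $(t,h(t))\in K'$ for $t\in\Omega$.*

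*Proof* Let the point be $0$. Write $K'$ as a finite union of sets, each defined by finitely many polynomial inequalities $G\ge0$ [12, Theorem 2.7.2].

Take an ultrapower of $\mathbb R$ along a free ultrafilter on our sequence. The elements bounded by a power of $L$ form a convex subring. Its maximal ideal $\mathfrak m$ consists of the elements smaller in modulus than every $L^{-i}$. It contains all negligible quantities, because $\Lambda/\log L\to\infty$. The residue field $R$ is an ordered extension of $\mathbb R$.

By Markov's inequality, the $i$th derivatives of $H$ and $\tilde G$ are $O(L^{2i})$ on $\Omega$. So the Taylor series of $H$ reduces to some $\hat H\in R[[t]]^N$. Let $\mathcal E$ consist of the defining polynomials with $G(t,\hat H)=0$. For each other defining polynomial, let $a_Gt^{k_G}$ be the lowest term of $G(t,\hat H)$. Fix a positive integer $m$ exceeding all $k_G$.

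Choose a positive $\tau\in\mathfrak m$ such that $\tau^m$ dominates both the distance in the hypothesis and the coefficients of each $\tilde G$, $G\notin\mathcal E$, of index less than $k_G$. By Taylor's formula, each $G\notin\mathcal E$ has the sign of $a_G(\pm1)^{k_G}$ at a point $x^\pm$ of $K'$ nearest to $(\pm\tau,H(\pm\tau))$.

Greenberg's theorem [15] gives $m'\ge m$ with the following property: every real polynomial solution of the equations $\mathcal E$ modulo $t^{m'}$ agrees modulo $t^m$ with an exact solution in convergent power series. A truncation of $\hat H$ solves these congruences over $R$. By Tarski's principle, they have a real solution for which every $G\notin\mathcal E$ has the same order $k_G$ and the same leading sign. Let $h$ be the resulting convergent solution.

For small $t$ with $\pm t>0$, the point $(t,h(t))$ satisfies every defining inequality that $x^\pm$ satisfies. It therefore lies in $K'$. The case $t=0$ follows by closedness. □

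From now on let $j\ge1$, so that $L=o(\Lambda)$. The Mahler measure of $p=a_0\prod(z-a)$ is $M(p)=|a_0|\prod\max(1,|a|)$. For polynomials of degree $O(L)$, it agrees with the supremum norm on any fixed interval or disc up to a factor $e^{O(L)}$. Define the ideal

$$\mathfrak p=\{G\in\mathbb C[t,h]:M(\tilde G)\text{ is negligible}\}.$$

Passing to a subsequence can only enlarge $\mathfrak p$. By the Noetherian property, we may assume that no further subsequence does so. Then

$$M(\tilde G)=e^{o(\Lambda)}\qquad(G\notin\mathfrak p).\tag{4}$$

Since $M$ is multiplicative, $\mathfrak p$ is prime. It has real generators, and $\mathfrak p\cap\mathbb C[t]=0$. Let $X$ be its variety, $\mathbb R[X]$ the real coordinate ring, and $F$ the fraction field of $\mathbb R[X]$. Let $\mathcal M\subset\mathbb R[X]$ be the $\mathbb R[t]$-module generated by $1,h_1,\dots,h_N$.

Describe $K$ by sign conditions on finitely many real polynomials, and let $G_1,\dots,G_a$ be those not in $\mathfrak p$. Their signs determine whether a real point of $X$ lies in $K$.

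**Lemma 3.4** *The following statements hold.*

*(i) The distance from $(t,H(t))$ to $K\cap X$ is negligible, uniformly on $\Omega$.*

*(ii) The module $\mathcal M$ has a basis $\xi=(\xi_1,\dots,\xi_n)$ with $\xi_1=1$. Define the reduction $B$ by $h=B(t)\xi$. Then $\xi(x)\in\Gamma_{t(x)}$ for $x\in K\cap X$.*

*(iii) There is a dense Zariski open set $X^\circ\subset X$, defined over $\mathbb R$, with the following property. Every neighbourhood in $X(\mathbb R)$ of a real point $x\in X^\circ$ contains $n$ points with $t=t(x)$ at which the values of $\xi$ are linearly independent.*

*(iv) The reduction $B$ satisfies $(S_0)$ and $(S_1)$ at every point.*

*Proof* (i) Apply Łojasiewicz's inequality on $\{g\le y^*+1\}$ to $\max(g-y^*,0)$ plus the sum of the squares of real generators of $\mathfrak p$. This function has a zero by compactness.

(ii) Suppose $\alpha(t)G-\beta(t)\in\mathfrak p$, with $\alpha\ne0$ and $\alpha,\beta$ coprime. At a complex root of $\alpha$, the fixed nonzero value of $\beta$ would be negligible. So $\alpha$ is constant. Hence $\mathcal M/\mathbb R[t]$ is torsion-free, and therefore free. The last assertion follows from the definition of $\Gamma_t$.

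(iii) We first show that $\mathbb C(t)$ is algebraically closed in $\mathbb C(X)$. Otherwise some quotient $G/G'$, with $G'\notin\mathfrak p$, is a root of an irreducible polynomial $\Psi(t,w)$, monic of degree $d\ge2$ in $w$. On the connected Riemann surface of $\Psi(z,w)=0$, consider

$$\Phi=\tilde G(z)-w\tilde G'(z).$$

On compact sets, $|\Phi|\le e^{O(L)}$ and the product of the $d$ branches of $\Phi$ is negligible.

Take a closed disc over which the roots $w$ are distinct. On at least a fraction $1/d$ of its boundary, one branch of $\Phi$ is negligible. By the Poisson inequality for $\log|\Phi|$, that branch is negligible on a smaller disc. The three-circles theorem, applied along chains of discs, makes $\Phi$ negligible on every compact subset of the surface. Subtracting two branches shows that $G'\in\mathfrak p$, a contradiction.

Thus the generic fibre of $t:X\to\mathbb C$ is geometrically integral, and all but finitely many fibres are irreducible [16, Théorème 9.7.7]. The $\xi_i$ stay linearly independent on the geometric generic fibre, so it has $n$ points with independent values of $\xi$. Specializing these points shows that the values of $\xi$ span $\mathbb C^n$ on all but finitely many fibres.

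Let $X^\circ$ consist of the smooth points with $dt\ne0$ and $G_1\cdots G_a\ne0$, outside the exceptional fibres. Near a real point of $X^\circ$, the real points of its fibre are Zariski dense in that fibre. This proves (iii).

(iv) Lemma 3.3 for $K'=K\cap X$ gives $(S_0)$, with $\sigma(t)=\xi(t,h(t))$.

Choose $G\notin\mathfrak p$ vanishing on $X\setminus X^\circ$. By (4), the maximum of $|\tilde G|$ on any fixed subinterval of $\Omega$ is $e^{o(\Lambda)}$. By (i), the set $t(K\cap X^\circ)$ is therefore dense in $\Omega$. It is semialgebraic, so it omits only finitely many points. Each $x\in K\cap X^\circ$ has a neighbourhood in $X(\mathbb R)$ contained in $K$. Now (ii) and (iii) give $(S_1)$. □

The next lemma compares the two sides of a point. After translating and possibly reflecting $t$, the point is $0$ and $[0,\rho]\subset\Omega$. We use a universal net, along which every real quantity has a limit in $[-\infty,\infty]$ and an eventually constant sign. Assertions about fixed elements of $F$ are meant to hold eventually.

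**Lemma 3.5** *Let $j\ge2$. There is a universal net of positive numbers $\tau\to0$, points $x^\pm\in K\cap X$, and integers $k(f)$, $f\in F^\times$, with the following properties.*

*(i) Each $f\in F^\times$ is defined and nonzero at $x^\pm$. Moreover $t(x^\pm)\sim\pm\tau$, $k(t)=1$, and $k(ff')=k(f)+k(f')$.*

*(ii) If $j=2$, then $|f(x^-)|=\tau^{o(1)}|f(x^+)|$. Also $k(f)=0$ whenever $f(x^+)=1+O(\tau^c)$.*

*(iii) If $j\ge3$, then $f(x^-)\sim(-1)^{k(f)}f(x^+)$. Also $k(f)=0$ whenever $f(x^+)$ has a finite nonzero limit.*

*(iv) If $j=4$, then $k(f)\ge0$ whenever $\tau^3\le|f(x^+)|$ and $f(x^+)\to0$.*

*Proof* For a polynomial $p\ne0$, sum over its nonzero roots $\alpha$ to define

$$\delta_p(r)=-\sum_\alpha\log\left(1-\min\{r/|\alpha|,\,|\alpha|/r\}\right).$$

Then $\int_0^\infty\delta_p(r)\,dr/r\le\frac{\pi^2}3\deg p$. Suppose $r\le1$ and $\delta_p(r)<\infty$, and let $k$ be the number of roots in $|z|<r$. Factoring $p$ gives, on $|z|=r$,

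$$p(z)=\gamma z^ke^{\vartheta(z)},\qquad|\vartheta|\le\delta_p(r),\qquad|\gamma|r^k\ge r^{\deg p}M(p).\tag{5}$$

Fix a finite set $\mathcal G$ of real polynomials outside $\mathfrak p$. Put $\delta=\sum_{G\in\mathcal G}\delta_{\tilde G}$. We choose $\tau$ as follows.

- If $j=2$, take $S$ with $L^{1/2}=o(S)$ and $LS=o(\Lambda)$. Averaging gives $\tau\in[e^{-2S},e^{-S}]$ with $\delta(\tau)=O(L/S)=o(\log(1/\tau))$.
- If $j=3$, do the same with $S=\Lambda^{1/2}$. Then $\delta(\tau)=o(1)$.
- If $j=4$, there are at least $c\log\Lambda$ disjoint annuli $\tau^5\le|z|\le\tau^{1/2}$ with $\Lambda^{1/4}\le\log(1/\tau)\le\Lambda^{1/2}$. One of them contains none of the $O(L)$ roots. For this $\tau$, we have $\delta(r)=O(L\tau^{1/2})=o(1)$ on $[\tau^4,\tau]$, and $\gamma,k$ in (5) are the same for all these $r$.

In each case $L\log(1/\tau)=o(\Lambda)$. By (4) and (5), $|\tilde G|=e^{o(\Lambda)}$ on the chosen circles.

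For each pair $(\mathcal G,i)$ with $i\in\mathbb N$, choose a term of the sequence beyond the $i$th for which all these $o$-estimates hold with factor $1/i$. Order the pairs by inclusion and size, and take a universal subnet. The estimates now hold for every fixed real $G\notin\mathfrak p$.

Let $x^\pm\in K\cap X$ be nearest to $(\pm\tau,H(\pm\tau))$. For $f=G/G'\in F^\times$, put $\tilde f=\tilde G/\tilde G'$, and let $k(f)$ be the winding number of $\tilde f$ on $|z|=\tau$. Changing the representation of $f$ changes $\tilde f$ by a factor $1+o(1)$ there. Also $f(x^\pm)\sim\tilde f(\pm\tau)$, by Lemma 3.4(i). This proves (i), and (5) gives the first assertions of (ii) and (iii).

For the second assertions, let $b=\lim f(x^+)$. Constants have $k=0$. For nonconstant $f$, applying (5) to the numerator and denominator of $f-b$ shows that $\tilde f\to b$ on the whole circle. Hence $k(f)=0$.

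In (iv), we have $k(1-f)=0$ by (iii). So (5) gives $\tilde f\to0$ throughout $\tau^4\le|z|\le\tau$. But $|\tilde f(\tau^4)|\sim|f(x^+)|\tau^{3k(f)}$, and the right side is at least $1$ if $k(f)<0$. □

**Theorem 3.3** *Let $0\le j\le4$. If $(G_j)$ holds, then some reduction satisfies $(S_0)$ and $(S_j)$ at every point of $\Omega$.*

*Proof* For $j=0$, use Lemma 3.3 and the trivial reduction. For $j\ge1$, use the reduction of Lemma 3.4. It remains to prove $(S_j)$ at $0$ for $j\ge2$.

(i) *Local coordinates.* Define a valuation ring of $F$ by

$$\mathcal O=\begin{cases}\{f:|f(x^+)|\le\tau^{-o(1)}\},&j=2,\\ \{f:f(x^+)=O(1)\},&j\ge3.\end{cases}$$

Its maximal ideal is given by $f(x^+)=O(\tau^c)$ for some $c>0$ in the first case, and by $f(x^+)\to0$ in the second. The ring contains $\mathbb R[X]$, and its maximal ideal contains $t$.

By Hironaka's theorem [17], there is a proper birational morphism $Y\to X$ over $\mathbb R$, with $Y$ smooth, on which $tG_1\cdots G_a$ has simple normal crossings. By properness, $\mathcal O$ dominates the local ring of a scheme point $\eta\in Y$. Choose an affine neighbourhood $V$ of $\eta$ in which $Z=\overline{\{\eta\}}\cap V$ is smooth of codimension $r$, has ideal $I=(u_1,\dots,u_r)$, and

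$$t=\varepsilon_0u^\nu,\qquad G_l=\varepsilon_lu^{\alpha_l}.$$

Here the $\varepsilon_l$ are units on $V$, the exponents are multi-indices, and $\nu\ne0$. We record two facts.

**(A)** If all $u_i$ and $\varepsilon_l$ have the same signs at a real point of $V$ as at $x^+$, then that point maps into $K$, and so $\xi\in\Gamma_t$ there. The same holds with $x^-$.

**(B)** Every nonempty open subset of $Y(\mathbb R)$ contains $n$ points with a common value of $t$ and independent values of $\xi$. Indeed, such a subset is Zariski dense, so Lemma 3.4(iii) applies.

(ii) *The case $j=2$: two irreducible hypersurfaces.* For $0\ne f\in\mathbb R[V]$, let $\operatorname{ord}f$ be its $I$-adic order. Let $\operatorname{in}f\in\mathbb R[Z][U_1,\dots,U_r]$ be its initial form, which is homogeneous of that degree. Put

$$T=\operatorname{in}t=\varepsilon_0|_Z\,U^\nu,\qquad\mathcal H^\pm=\{T=\pm1\}\subset Z\times\mathbb A^r,\qquad\kappa=\mathbb R(Z).$$

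We claim that $T\mp1$ is irreducible in $\kappa[U]$. Let $d_0=\gcd(\nu_i)$. An invertible monomial substitution turns $T\mp1$ into $\varepsilon_0W^{d_0}\mp1$. Capelli's theorem says that $W^{d_0}-b$ is irreducible unless $b$ is a $d$th power for a prime $d\mid d_0$, or $4\mid d_0$ and $b\in-4\kappa^4$ [18, Theorem VI.9.1]. So reducibility would give a prime $d\mid d_0$ and $f_0\in\kappa$ such that $\varepsilon_0|_Z$ equals $f_0^d$ or $-f_0^d$.

Lift $f_0$ to the local ring at $\eta$, and put $f=f_0u^{\nu/d}$. Then one of $\pm f^d/t$ is congruent to $1$ modulo the maximal ideal of $\mathcal O$. Lemma 3.5(i) and (ii) give $d\,k(f)=1$, which is impossible. This proves the claim. By Euler's identity, $\mathcal H^\pm$ is smooth over $Z$. Hence $\mathcal H^\pm$ is smooth and irreducible over $\mathbb R$.

The signs at $x^+$ and at $x^-$ define two orderings of $F$. By Lemma 3.5(ii), $\mathcal O$ is convex for both. They therefore induce orderings of $\kappa$, in which the $\varepsilon_l|_Z$ keep their signs. By Tarski's principle, $Z$ has real points realizing these signs.

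Let $\Theta^\pm$ be the set of $(z,b)\in\mathcal H^\pm(\mathbb R)$ for which $\varepsilon_l(z)$ and $b_i$ have the signs of $\varepsilon_l(x^\pm)$ and $u_i(x^\pm)$. It is open, and it is nonempty because $b$ can be rescaled. So it is Zariski dense in $\mathcal H^\pm$.

(iii) *The case $j=2$: an adapted basis.* We claim that $\sum_i\operatorname{ord}f_i$ is bounded over all bases $f=(f_1,\dots,f_n)$ of $\mathcal M$.

Near a real point of $Z$, absorb $|\varepsilon_0|$ into one $u_i$, and complete $u$ to analytic coordinates $(u,\zeta)$ on a cube. Then $t$ is $u^\nu$ or $-u^\nu$. Choose points $(u^{(l)},\zeta^{(l)})$ as in (B). Along the arcs $\gamma_l(s)=(su^{(l)},\zeta^{(l)})$, $0\le s\le1$, the value of $t$ does not depend on $l$. The analytic function $\det(\xi_i(\gamma_l(s)))$ is nonzero at $s=1$, so it has finite order at $0$. Replacing $\xi$ by $f$ multiplies it by a nonzero constant. Its order is thus at least $\sum_i\operatorname{ord}f_i$, which proves the claim.

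Choose a basis $f$ maximizing this sum. We show that the forms $\operatorname{in}f_i$ are linearly independent on each of $\Theta^\pm$. Otherwise, by (ii), some $\sum_ic_i\operatorname{in}f_i$ with real $c\ne0$ is divisible by $T\mp1$. Grading by degree modulo $|\nu|=\sum_i\nu_i$, we may assume that the orders with $c_i\ne0$ are congruent modulo $|\nu|$. Let $\operatorname{ord}f_l$ be the largest of them, and put $m_i=(\operatorname{ord}f_l-\operatorname{ord}f_i)/|\nu|$. Then

$$\sum_{c_i\ne0}c_i(\pm T)^{m_i}\operatorname{in}f_i$$

is homogeneous and divisible by $T\mp1$, so it is zero. Replacing $f_l$ by $\sum_{c_i\ne0}c_i(\pm t)^{m_i}f_i$ gives a basis with a larger sum of orders, a contradiction.

Write $\xi=E(t)f$ and $w_i=\operatorname{ord}f_i/|\nu|$. For $(z,b)\in\Theta^\pm$, take an analytic arc in $V(\mathbb R)$ starting at $z$, with $u=sb$. By (A), $\xi\in\Gamma_t$ on this arc for small $s>0$. Moreover $t\sim\pm s^{|\nu|}$ and $f_i/|t|^{w_i}\to\operatorname{in}f_i(z,b)$.

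Use $n$ points of $\Theta^\pm$ for which these limit vectors are independent. As $t\to0^\pm$, the convex cone $\operatorname{diag}(|t|^{-w_i})E(t)^{-1}\Gamma_t$ then contains $n$ vectors converging to a basis. It therefore contains a fixed ball. This is $(S_2)$.

(iv) *The cases $j=3,4$.* The residue field of $\mathcal O$ is now $\mathbb R$. So $\eta$ is a real point, and $u$ is an analytic coordinate system at $\eta$. Change signs so that $u_i(x^+)>0$. By Lemma 3.5(iii), $k(\varepsilon_l)=0$, and $\varepsilon_l$ has the same sign at $x^+$, $x^-$ and $\eta$. Fix $k_i=k(u_i)$ at one sufficiently late index of the net. Then

$$\sum_i\nu_ik_i=1,\qquad\operatorname{sign}u_i(x^-)=(-1)^{k_i}.$$

Absorb the positive unit $\varepsilon_0$ into one coordinate, so that $t=u^\nu$. Let $O^+$ be the positive orthant, and $O^-$ the orthant with signs $(-1)^{k_i}$. By (A), $\xi(u)\in\Gamma_t$ on the parts of $O^\pm$ in a small cube about $0$.

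Choose $u^{(1)},\dots,u^{(n)}\in O^+$ in this cube as in (B). With coordinatewise operations, put $b^{(l)}=u^{(l)}/u^{(1)}$ and

$$\phi(u)=\sum_l\xi(b^{(l)}u),\qquad\Delta(u)=\det\big(\xi(b^{(1)}u),\dots,\xi(b^{(n)}u)\big).$$

These functions are analytic on the box $|u_i|\le u_i^{(1)}$, and $\Delta(u^{(1)})\ne0$. Multiplication by $b^{(l)}$ preserves $t$ and the orthants. By Cramer's rule, for $u\in O^\pm$ in this box,

$$\mathbb B(\phi(u),c|\Delta(u)|)\subset\Gamma_t.\tag{6}$$

Let $j=3$. Choose positive, rationally independent $w_i$ with $\nu\cdot w=1$. Exactly one monomial $u^\beta$ in the Taylor series of $\Delta$ minimizes $w\cdot\beta$. Consider the curves

$$u_i(t)=\tau^{w_i-k_i}t^{k_i},$$

where $\tau\in(0,1)$ is now a free parameter. They satisfy $u^\nu=t$ and lie in $O^\pm$ for $\pm t>0$. If $\tau=|t|^\theta$, then $|u_i|=|t|^{\theta w_i+(1-\theta)k_i}$. For $\theta$ in a small fixed neighbourhood of $1$, the monomial $u^\beta$ still dominates as $t\to0$, uniformly in $\theta$. Thus $|u|\le|t|^c$ and $|\Delta(u)|\ge|t|^A$ for small $t$.

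We may therefore replace $\phi$ in (6) by a Taylor polynomial $\phi_0$ of large fixed degree, at the cost of halving the radius. For a large fixed integer $m$, the vectors $p_\tau(t)=(\tau t^2)^m\phi_0(u(t))$ are polynomials in $t$ with bounded degrees and coefficients. They satisfy $(S_3)$.

Let $j=4$. If $\nu_i>0$, then $u_i(x^+)\ge c\tau$ and $u_i(x^+)\to0$ along the net. So $k_i\ge0$, by Lemma 3.5(iv). If $\nu_i=0$, replace $k_i$ by $|k_i|$, which changes neither $O^-$ nor $\nu\cdot k$. Put $t_1=(u^{(1)})^\nu$. The polynomial curve

$$u_i(t)=u_i^{(1)}(t/t_1)^{k_i},\qquad|t|\le t_1,$$

stays in the box and satisfies $u^\nu=t$. The analytic function $\Delta(u(t))$ is nonzero at $t_1$, so it has finite order at $0$. By (6), a Taylor polynomial of $\phi(u(t))$ satisfies $(S_4)$. □

### 3.4 Classification of the Rates

**Theorem 3.4** *Under Assumption 1, exactly one of the following holds for all large $L$:*

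$$\Lambda_L\asymp\log L,\quad\Lambda_L\asymp L,\quad\Lambda_L\asymp L^{3/2},\quad\Lambda_L\asymp L^2,\quad\log\Lambda_L\asymp L,\quad\Lambda_L=+\infty.$$

*Number these as Cases 1–6. For $0\le j\le4$, the case number is at least $j+2$ if and only if some reduction satisfies $(S_0)$ and $(S_j)$ at every point of $\Omega$.*

*Proof* Clearly $(R_j)$ implies $(G_j)$. By Theorems 3.2 and 3.3, both are equivalent to the existence of such a reduction.

If $(G_0)$ fails, Theorem 3.1 gives Case 1. Otherwise, let $j$ be the largest index for which $(G_j)$ holds. If $j=4$, we have Case 6. If $j<4$, then $(R_j)$ gives the lower bound in Case $j+2$, and the failure of $(G_{j+1})$ gives the matching upper bound. □

Inverting these relations gives the last column of the table in Section 1. The list becomes shorter in the analytic version of the regular situation studied in [4].

**Corollary 3.1** *Suppose, in addition to Assumption 1, that $g(t,\cdot)$ has a unique minimizer $\bar H(t)$, analytic on $\Omega$. Then only Cases 2 and 6 can occur. If $y_t^*=y^*$ at only finitely many points, then Case 6 occurs.*

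*Proof* For the trivial reduction, $(1,\bar H)$ gives $(S_0)$. If there are finitely many maximizers, then $y^*-y_t^*\ge|t-s|^A$ near each $s\in\Omega$. A Taylor polynomial of $(1,\bar H)$ then gives $(S_4)$.

Otherwise $K_t$ is a single point on some interval. Suppose $(G_1)$ holds. For the reduction in Lemma 3.4, the map $v\mapsto(v_1,B(t)v)$ is injective, since each $\xi_i$ is an $\mathbb R[t]$-combination of $1,h_1,\dots,h_N$. Thus $\Gamma_t$ is at most a ray on that interval, and $(S_1)$ forces $n=1$. Then $p=1$ satisfies $(S_4)$. □

## 4 Examples

We now show that all six cases occur. In both examples $\Omega=[-1/4,1/4]$, the constraints are affine in $h$, and $y^*=0$.

**Example 4.1** Let $g(t,h)=\max\{h-|t|,\,|t|-h\}$. Bernstein's theorem [5] gives $y^{*L}\asymp1/L$. This is Case 1.

**Example 4.2** Let $N=2$, $a=1-(1-t)h_1$ and $b=h_2$. For a function $\mu:\Omega\to[0,1]$, put

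$$g=\max\{0,\ -a,\ -b,\ a+b-1,\ t(b-\mu a),\ t(\mu b-a)\}.$$

The set $K_t$ is given by $a,b\ge0$ and $a+b\le1$, together with $b\le\mu a$ if $t>0$, and $a\le\mu b$ if $t<0$. We claim the following rates.

| $\mu(t)$ | $y^{*L}$ |
|---|---|
| $0$ | $\exp(-\Theta(L))$ |
| $\lvert t\rvert$ | $\exp(-\Theta(L^{3/2}))$ |
| $1/2$ | $\exp(-\Theta(L^2))$ |
| $1-\lvert t\rvert^{1/2}$ | $\exp(-\exp\Theta(L))$ |
| $1$ | $0$ for $L\ge3$ |

For $\mu=1$, take $H=(1+t,t^2)$.

*Upper bounds on $y^{*L}$.* Use the trivial reduction. The analytic choice $a=b=0$ gives $(S_0)$ for every $\mu$. On the cones, use the homogeneous coordinates $(v_1,a,b)=(v_1,\,v_1-(1-t)v_2,\,v_3)$. The inverse of this coordinate change, multiplied by $1-t>0$, is a polynomial matrix. So we may check the conditions in these coordinates.

For the three middle choices of $\mu$, the cones contain a fixed ball near each nonzero point of $\Omega$. At $0$, the choice $\mu=|t|$ satisfies $(S_1)$, and $\mu=1/2$ satisfies $(S_2)$ with $w=0$. For $\mu=1-|t|^{1/2}$, take

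$$p_\tau(t)=\tau\,(3,\ 1+t\tau^{-3/4},\ 1-t\tau^{-3/4}).$$

If $\tau=|t|^\theta$ with $\theta$ near $1$, then $|t|^{1/3}\le|t|\tau^{-3/4}\le|t|^{1/6}$. This gives $(S_3)$. Theorem 3.2 now yields all the upper bounds.

*Lower bounds on $y^{*L}$.* It suffices to exclude $(G_1)$, $(G_2)$, $(G_3)$ and $(G_4)$, respectively, for the first four choices. Every polynomial $H$ gives $\tilde a(1)=1$. So under any of these hypotheses, $a\notin\mathfrak p$.

For $\mu=0$, the polynomial $\tilde a$ is negligible on $[-1/4,-1/8]$. This excludes $(G_1)$.

In the other cases apply Lemma 3.5. We have $a(x^\pm)>0$ and $b(x^-)>0$, so $b/a\in F^\times$. Moreover,

$$b/a\le\mu\ \text{ at }x^+,\qquad b/a\ge1/\mu\ \text{ at }x^-.$$

For $\mu=|t|$, this contradicts Lemma 3.5(ii). For $\mu=1/2$, it contradicts Lemma 3.5(iii).

For $\mu=1-|t|^{1/2}$, put $f=(a-b)/(a+b)$. Then $|t|^{1/2}/2\le f\le1$ at $x^+$, while $f(x^-)<0$. By Lemma 3.5(iii), $k(f)$ is odd, and hence $f(x^+)\to0$. By (iv), $k(f)\ge1$. However, $t^2/f^3$ lies between $t^2$ and $8|t|^{1/2}$ at $x^+$. Applying (iv) again gives $2-3k(f)\ge0$, a contradiction. This establishes the table.

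## 5 Conclusions

For convex, coercive, continuous semialgebraic SIP problems on a finite union of intervals, the polynomial degree needed to approach the limit of [4] follows one of six laws. The level sets of the pointwise subproblems determine which law applies. Three of the laws are faster than geometric, although the limit is never attained.

The theorem does not determine the implied constants, which include the exponent in Case 1. It also does not cover transcendental data, such as those in the numerical examples of [4]. Some restriction of this kind is necessary: for $g=|h-e^t|$ on an interval, the classical error estimates give $\Lambda_L\sim L\log L$, which is not on the list.

## References

1. Hettich, R., Kortanek, K.O.: Semi-infinite programming: theory, methods, and applications. SIAM Review **35**, 380–429 (1993)
2. Yiu, K.F.C., Yang, X.Q., Nordholm, S., Teo, K.L.: Near-field broadband beamformer design via multidimensional semi-infinite linear programming techniques. IEEE Transactions on Speech and Audio Processing **11**, 725–732 (2003)
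3. Feng, Z.G., Yiu, K.F.C., Nordholm, S.: Performance limit of broadband beamformer designs in space and frequency. Journal of Optimization Theory and Applications **164**, 316–341 (2015)
4. Feng, Z.G., Chen, F., Chen, L., Yiu, K.F.C.: Optimality analysis of a class of semi-infinite programming problems. Journal of Optimization Theory and Applications **186** (2020)
5. Bernstein, S.: Sur la meilleure approximation de $|x|$ par des polynomes de degrés donnés. Acta Mathematica **37**, 1–57 (1914)
6. DeVore, R.A., Lorentz, G.G.: Constructive Approximation. Springer (1993)
7. Bliman, P.-A.: An existence result for polynomial solutions of parameter-dependent LMIs. Systems & Control Letters **51**, 165–169 (2004)
8. Jiang, F., Luli, G.K.: Smooth solutions to systems of linear inequalities on $\mathbb R$. arXiv:2606.22805 (2026)
9. Jiang, F., Luli, G.K.: Semialgebraic $C^m$ solutions to a univariate system of linear inequalities with Nash forcing. arXiv:2610.22772 (2026)
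10. Henrion, D., Safey El Din, M.: Convergence rate of the moment-SOS hierarchy for univariate polynomial optimization. arXiv:2609.20544 (2026)
11. Newman, D.J.: Rational approximation to $|x|$. Michigan Mathematical Journal **11**, 11–14 (1964)
12. Bochnak, J., Coste, M., Roy, M.-F.: Real Algebraic Geometry. Springer (1998)
13. Andradas, C., Bröcker, L., Ruiz, J.M.: Constructible Sets in Real Geometry. Springer (1996)
14. Walsh, J.L.: Interpolation and Approximation by Rational Functions in the Complex Domain, 5th edn. American Mathematical Society (1969)
15. Greenberg, M.J.: Rational points in Henselian discrete valuation rings. Publications Mathématiques de l'IHÉS **31**, 59–64 (1966)
16. Grothendieck, A.: Éléments de géométrie algébrique IV, troisième partie. Publications Mathématiques de l'IHÉS **28** (1966)
17. Hironaka, H.: Resolution of singularities of an algebraic variety over a field of characteristic zero I, II. Annals of Mathematics **79**, 109–326 (1964)
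18. Lang, S.: Algebra, revised 3rd edn. Springer (2002)
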